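\documentclass[11pt]{article}
\usepackage{amsthm, amsmath, amssymb, url}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\Wig}{\mathsf{Wig}}
\newcommand{\Seq}{\mathsf{Seq}}
\newcommand{\Wish}{\mathsf{Wish}}
\newcommand{\Dir}{\mathsf{Dir}}
\newcommand{\ctg}{\mathrel{\triangleleft}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Reductions between Gaussian weighted block models and spiked matrix models: Statistical and algorithmic thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
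\maketitle

\begin{abstract}
In this paper, we study when one spiked model is easier than another for all inference tasks at once. We ask for a map that turns data from the first model into data from the second with the same hidden signal, accurately enough to preserve every high probability guarantee. We determine when such a map exists, up to boundary cases, for a class that contains the Gaussian sequence, spiked Wigner and subcritical spiked Wishart models at constant signal strength. The criterion is weak majorization between the spectra of the two posterior covariances. If it fails, no map exists. If it holds strictly, a polynomial-time map exists.

Next, we evaluate the criterion. A Gaussian weighted graph has two signal-to-noise ratios, and one graph model reduces to another when both of its ratios are larger. In particular, once the spike strength satisfies $\lambda^2>\frac32$, the model with two symmetric communities reduces to the planted dense subgraph model with the same edge distributions. We also find the sharp constants for simulating a spiked Wigner matrix from a Gaussian sequence in total variation, and conversely. Finally, we give reductions from the negatively spiked Wishart model to the spiked Wigner model, and from there to the positively spiked Wishart model, that preserve the exact spectral threshold for every prior.
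\end{abstract}

\section{Introduction and related works}

Finding a hidden partition or direction in a noisy matrix is a common problem in statistics, machine learning and the study of networks, and each standard model has its own list of thresholds. Pandey and Kulkarni \cite{PK} compared two such models on Gaussian weighted graphs. They showed that two symmetric communities can be recovered exactly at signal strengths where one planted dense community of the same size cannot. That comparison concerns one task. In the sense of Blackwell \cite{Bla} and Le Cam \cite{LC}, a model is easier than another for every task if its data can be converted into data of the other without knowing the signal. We determine when this is possible. We work at constant signal strength, where the signal cannot be estimated consistently, so that one cannot simply estimate it and resample.

Exact criteria for comparing experiments are known for linear Gaussian models \cite{HT}, and for many independent samples with a fixed finite parameter set \cite{MPST,FFHT}. The form of our criterion resembles Nielsen's majorization theorem for entangled states \cite{Nie}. The overlap and mutual information of the spiked Wigner model are described by an effective scalar Gaussian channel \cite{DAM,LM}, but those results do not provide reductions.

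Average-case reductions between planted models were developed in \cite{BR,BBH,BB,LBP}. The closest results are the reductions to and from the spiked covariance model by Brennan and Bresler \cite{BB} and by Bresler and Harbuzova \cite{BH}. They lose constant or larger factors in the signal strength. Nagda and Wein \cite{NW} note that hardness results for the spiked Wigner model obtained by reduction do not reach the threshold $\lambda=1$. To our knowledge, neither an exact criterion nor a threshold-preserving reduction at fixed aspect ratio has appeared for these models.

\section{Spiked models and reductions: description}

Let $S_n=\{x\in\R^n:|x|^2=n\}$. A \emph{spiked model} $\sE$ assigns to each $n$ and $x\in S_n$ a law $\sE_x$ for an observation $D$ made of vectors and matrices. We require rotational symmetry: if $D\sim\sE_x$ and $O$ is orthogonal, then the rotated observation $O\cdot D$ has law $\sE_{Ox}$. For sequences of laws, $P_n\ctg Q_n$ denotes contiguity, that is, $Q_n(B_n)\to0$ implies $P_n(B_n)\to0$. We write w.h.p.\ for ``with probability tending to one''.

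\begin{definition}\label{def:red}
A \emph{reduction} $\sE\to\sF$ is a sequence of randomized maps $\Phi$ such that, for every sequence $x_n\in S_n$, the law of $\Phi(D)$ with $D\sim\sE_{x_n}$ is contiguous to $\sF_{x_n}$. It is a reduction \emph{in total variation} if the total variation distance between these two laws tends to zero.
\end{definition}

The map does not depend on a prior. For any prior, and in the presence of any side information, a procedure that succeeds w.h.p.\ on data from $\sF$ also succeeds w.h.p.\ on $\Phi(D)$. Running times count real arithmetic operations, Gaussian samples and eigendecompositions.

We consider models whose posterior under the uniform prior is Gaussian up to contiguity. Let $x$ be uniform on $S_n$, let $D\sim\sE_x$, and let $r>0$ be independent with $nr^2\sim\chi^2_n$. Thus $rx\sim N(0,I)$.

\begin{definition}\label{def:reg}
The model $\sE$ is \emph{regular} if there are a vector $m=m(D)$, a symmetric matrix $C=C(D)$ and a probability measure $\nu$ with compact support in $(0,\infty)$ such that the following hold.
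\begin{enumerate}
\item[(R1)] In probability, the empirical spectral distribution of $C$ tends to $\nu$, and the spectrum of $C$ tends to the support of $\nu$ in Hausdorff distance. Also $|m|^2+\Tr C=n+O_P(\sqrt n)$.
\item[(R2)] If $Z\sim N(m,C)$ given $D$, then the laws of $(D,rx)$ and $(D,Z)$ are mutually contiguous.
\item[(R3)] One can sample $D$ and compute $(m,C)$ in polynomial time.
\end{enumerate}
We call $\nu$ the \emph{profile}, and we call the model \emph{centered} if $m=0$. With $Q_\sE$ the quantile function of $\nu$, we put
\[
L_\sE(\alpha)=\int_0^\alpha Q_\sE(u)\,du,\qquad 0\leqslant\alpha\leqslant1 .
\]
\end{definition}

So $nL_\sE(\alpha)$ is, to first order, the total posterior variance in the $\alpha n$ best determined directions.

\section{Spiked models and reductions: results and proof sketch}

In this section, we state the criterion and outline its proof. Complete proofs of all results follow the references. For linear Gaussian experiments, comparison is decided by the semidefinite order of the information matrices \cite{HT}. Here the eigenvectors of $C$ are random, and only its spectrum matters.

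\begin{theorem}[\textbf{Statistical impossibility of reduction}]\label{thm:neg}
Let $\sE$ and $\sF$ be regular. If $L_\sE(\alpha)>L_\sF(\alpha)$ for some $\alpha$, then there is no reduction $\sE\to\sF$, whatever its running time.
\end{theorem}

The obstruction is one concrete task: find a subspace of dimension $\alpha n$ onto which the signal has a short projection. Our main theorem says that there is no other obstruction, statistical or computational.

\begin{theorem}[\textbf{Algorithmic possibility of reduction}]\label{thm:pos}
Let $\sE$ and $\sF$ be regular, and suppose that for some $\delta>0$
\begin{equation}\label{eq:strict}
L_\sF(\alpha)-L_\sE(\alpha)\geqslant\delta\,\alpha(1-\alpha)\qquad\text{for all }\alpha\in[0,1].
\end{equation}
Suppose also that $L_\sE(1)<L_\sF(1)$ or that both models are centered. Then there is a polynomial-time reduction $\sE\to\sF$.
\end{theorem}

The reduction draws a fresh observation $D'$ from $\sF$, with an unrelated signal, and outputs a rotation of it. Rotating a fresh matrix is also the idea behind the quiet planting of Bandeira, Kunisky and Wein \cite{BKW}. The difficulty here is to choose a random rotation that averages the posterior $N(m,C)$ of $D$ into the posterior $N(m',C')$ of $D'$. The error must be $O(1)$ in relative entropy, whereas the natural scale is $n$.

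There are three steps. First, we show that a mixture of Gaussians with a well concentrated random covariance $R$ has bounded relative entropy from $N(0,\E R)$, in any dimension. Second, we perturb a Haar rotation so that the rotated matrix has any prescribed mean close to a multiple of the identity, while keeping its concentration. Third, we use \eqref{eq:strict} to divide the eigenvalues of $C$ among narrow spectral windows of $C'$, and we apply the second step in each window. Variance left over is supplied by randomizing the mean.

\section{Gaussian weighted graphs and spiked covariance: description}

Let $W$ be symmetric with independent entries $W_{ij}\sim N(0,1/n)$ for $i<j$ and $W_{ii}\sim N(0,2/n)$. Let $g\sim N(0,I_n)$ be independent of $W$. For constants $\lambda,a\geqslant0$, the model $\Wig(\lambda,a)$ observes a weighted graph and a vector of vertex weights,
\[
A=\frac\lambda n xx^\top+W,\qquad y=\sqrt a\,x+g .
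\]
The spiked Wigner model is $\Wig(\lambda,0)$, and the Gaussian sequence model is $\Seq(s)=\Wig(0,s)$. We exclude the critical point $(\lambda,a)=(1,0)$ throughout. We define a lower and an upper signal-to-noise ratio by
\begin{equation}\label{eq:snr}
s_-(\lambda,a)=\frac{a+\lambda^2-1+\sqrt{(1+a+\lambda^2)^2-4\lambda^2}}2,\qquad s_+(\lambda,a)=a+\lambda^2+2\lambda .
\end{equation}
Both equal $s$ for $\Seq(s)$. For $\Wig(\lambda,0)$ they are $(\lambda^2-1)_+$ and $\lambda^2+2\lambda$.

When $a=0$ and $\lambda>1$ the posterior has two opposite modes. In this case we add to the observation the top unit eigenvector $v$ of $A$, signed so that $\langle v,x\rangle>0$. A reduction to this model may discard $v$. A reduction from it may guess the sign, and its output is then contiguous to $\frac12(\sF_x+\sF_{-x})$. This is the usual global sign flip. Our impossibility proofs do not depend on the sign of $x$, so they cover both conventions.

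The model $\Wish(\gamma,\beta)$ observes $N$ independent samples from $N(0,I+\frac\beta nxx^\top)$, where $n/N\to\gamma$. We consider the subcritical range $0<\beta^2<\gamma$, and assume $\gamma<1$ when $\beta<0$. Put $\kappa=\operatorname{sign}(\beta)\sqrt\gamma$ and $\theta=\beta/\kappa\in(0,1)$. Let
\[
\omega_\kappa(dt)=\frac{\sqrt{4-t^2}\,\mathbf 1_{|t|<2}}{2\pi(1+\kappa^2+\kappa t)}\,dt+\mathbf 1_{\kappa>1}\,(1-\kappa^{-2})\,\delta_{-\kappa-1/\kappa}(dt).
\]
This is the Marchenko--Pastur law after an affine change of variable, and $\omega_0$ is the semicircle law.

\begin{lemma}\label{lem:profiles}
These models are regular. The profile of $\Wig(\lambda,a)$ is the law of $(1+a+\lambda^2-\lambda t)^{-1}$ for $t\sim\omega_0$. Its mean is $1/(1+s_-)$ and its lower edge is $1/(1+s_+)$. The profile of $\Wish(\gamma,\beta)$ is
\[
\nu_{\theta,\kappa}=\text{the law of }\ \frac{1+\theta\kappa}{1+\theta^2-\theta t}\ \text{ for }t\sim\omega_\kappa .
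\]
The Wishart models are centered. So is $\Wig(\lambda,0)$ for $\lambda<1$, whose profile is $\nu_{\lambda,0}$.
\end{lemma}

\section{Gaussian weighted graphs and spiked covariance: results and proof sketch}

The ratio $s_-$ is the effective signal-to-noise ratio of the scalar channel in \cite{LM}, for a Gaussian prior. It does not order the models by itself.

\begin{theorem}[\textbf{Two signal-to-noise ratios decide reducibility}]\label{thm:two}
There is no reduction $\Wig(\lambda,a)\to\Wig(\lambda',a')$ if $s_-(\lambda,a)<s_-(\lambda',a')$ or $s_+(\lambda,a)<s_+(\lambda',a')$. There is a polynomial-time reduction if both inequalities are strictly reversed.
\end{theorem}

Thus a spiked Wigner matrix with $\lambda>1$ yields a Gaussian sequence of any strength below $\lambda^2-1$, but producing the matrix requires strength $\lambda^2+2\lambda$. In total variation, the second constant stays the same and the first does not. For $\lambda>1$, let $s_0(\lambda)$ be the unique solution in $(0,\lambda^2-1)$ of
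\begin{equation}\label{eq:s0}
\frac{\lambda^2s}{2(\lambda^2-1)^3}+\frac{\lambda^2-1-s}{(\lambda^2-1)(1+\lambda)^2}=\frac1{1+2s}.
\end{equation}

\begin{theorem}[\textbf{Sharp thresholds in total variation}]\label{thm:tv}
\leavevmode
\begin{enumerate}
\item[(a)] A reduction $\Seq(s)\to\Wig(\lambda,a)$ in total variation is impossible if $s<s_+(\lambda,a)$, and possible in polynomial time if $s>s_+(\lambda,a)$.
\item[(b)] For $\lambda>1$, a reduction $\Wig(\lambda,0)\to\Seq(s)$ in total variation is impossible if $s>s_0(\lambda)$, and possible in polynomial time if $s<s_0(\lambda)$.
\end{enumerate}
\end{theorem}

For (a), we read the Hubbard--Stratonovich transformation, in the form used by Bauerschmidt and Bodineau \cite{BaBo}, as an extra observation that leaves a single vector as sufficient statistic. The loss in (b) arises because the overlap of the top eigenvector with $x$ fluctuates more than the overlap in a sequence model does.

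For many priors, detection is conjectured to be hard all the way up to the spectral threshold, which is $\lambda=1$ in the Wigner model and $\beta^2=\gamma$ in the Wishart model; see \cite{PWBM,BKW}. The next result links these conjectures. By \emph{detection} for a prior on $S_n$ we mean a test against the unspiked model whose two error probabilities tend to zero.

\begin{theorem}[\textbf{Reductions that preserve the spectral threshold}]\label{thm:bbp}
\leavevmode
\begin{enumerate}
\item[(a)] For all $\gamma\in(0,1)$ and $\lambda\in(0,1)$ there is $\beta\in(-\sqrt\gamma,0)$ with a polynomial-time reduction $\Wish(\gamma,\beta)\to\Wig(\lambda,0)$.
\item[(b)] For all $\gamma>0$ and $\beta\in(0,\sqrt\gamma)$ there is $\lambda<1$ with a polynomial-time reduction $\Wig(\lambda,0)\to\Wish(\gamma,\beta)$.
\item[(c)] Fix any sequence of priors. Suppose that, for one $\gamma<1$, polynomial-time detection is impossible for all $\beta\in(-\sqrt\gamma,0)$. Then it is impossible in $\Wig(\lambda,0)$ for all $\lambda<1$. The latter statement implies that it is impossible in $\Wish(\gamma,\beta)$ for all $\gamma>0$ and $\beta\in(0,\sqrt\gamma)$.
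\item[(d)] For fixed $\gamma$, neither arrow can be reversed with a subcritical source once the new target is close enough to its threshold.
\end{enumerate}
\end{theorem}

The proof shows that the three critical profiles are ordered in the convex order.

Our reductions apply in particular to binary labels. The impossibility results concern maps that work for all signals, and a map designed for binary labels might do better. For the subcritical block model it cannot.

\begin{theorem}[\textbf{Statistical impossibility for binary labels}]\label{thm:bin}
Let $\sE=\Wig(\lambda,0)$ with $\lambda<1$. Then Theorem \ref{thm:neg} remains true if Definition \ref{def:red} is imposed only for $x_n\in\{\pm1\}^n$.
\end{theorem}

\section{A comparison of the two block models and conclusion}

We return to the two models of \cite{PK}. Let $\sigma\in\{\pm1\}^n$ be balanced. In the Gaussian weighted stochastic block model (GWSBM), the weight of $\{i,j\}$ is $N(\mu_1,\tau^2)$ if $\sigma_i=\sigma_j$. In the planted dense subgraph model (GWPDSM) with a community of size $n/2$, it is $N(\mu_1,\tau^2)$ if $\sigma_i=\sigma_j=1$. All other weights are $N(\mu_2,\tau^2)$. We index both models by the constant $\lambda=\sqrt n(\mu_1-\mu_2)/(2\tau)>0$. In the notation of \cite{PK}, $\lambda^2=2\,\mathrm{SNR}\log n$.

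\begin{corollary}[\textbf{Comparison for every task}]\label{cor:blocks}
There is a polynomial-time reduction $\mathrm{GWSBM}(\lambda)\to\mathrm{GWPDSM}(\lambda')$, up to the global sign flip, if
\[
2\lambda^2>1+\tfrac12\lambda'^2+\sqrt{1+\tfrac14\lambda'^4}.
\]
For $\lambda'=\lambda$ this condition is $\lambda^2>\frac32$. There is a polynomial-time reduction $\mathrm{GWPDSM}(\lambda')\to\mathrm{GWSBM}(\lambda)$, for $\lambda\neq1$, if $\frac12\lambda'^2+\lambda'>\lambda^2+2\lambda$.
\end{corollary}

So the advantage of community detection found in \cite{PK} for exact recovery extends to every task, already at constant signal strength. For large $\lambda$, both boundaries are $\lambda'^2=(2+o(1))\lambda^2$. This is the ratio between the exact recovery thresholds $\mathrm{SNR}=1$ \cite{PK} and $\mathrm{SNR}=2$ \cite{HWX}.

Both conditions are sharp when $\sigma$ may be any real vector in $S_n$ orthogonal to $\mathbf 1$. We do not claim that they are sharp for binary $\sigma$, where nonlinear estimators extract more information. That question remains open, as do the boundary cases between Theorems \ref{thm:neg} and \ref{thm:pos}.

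\section{Organization}

Section \ref{sec:general} proves the general criterion. Theorem \ref{thm:neg} is proved in Section \ref{sec:neg}, and Theorem \ref{thm:pos} follows from Lemmas \ref{lem:mix}, \ref{lem:tilt} and \ref{lem:split}. Section \ref{sec:models} treats the specific models. Lemma \ref{lem:profiles} follows from Lemmas \ref{lem:sphere} and \ref{lem:super}. The remaining subsections prove Theorem \ref{thm:two} with Corollary \ref{cor:blocks}, and then Theorems \ref{thm:tv}, \ref{thm:bbp} and \ref{thm:bin}.

\section{Reductions between regular models}\label{sec:general}

\subsection{Preliminaries}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and we apply $\ctg$ to random variables through their laws. Contiguity is transitive, and it is preserved when the same randomized map is applied to both sides. We use three further facts.

\begin{enumerate}
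\item[(F1)] If $P_{n,z_n}\ctg Q_{n,z_n}$ for every sequence of parameters $z_n$, then the joint laws under any priors on $z$ are contiguous.
\item[(F2)] If two joint laws have the same first marginal, and the relative entropy between their conditional laws is $O_P(1)$, then the first joint law is contiguous to the second.
\item[(F3)] If $C_1,C_2$ have spectra in $[1/K,K]$, then
\[
\KL\big(N(m_1,C_1)\,\|\,N(m_2,C_2)\big)=O_K\big(|m_1-m_2|^2+\|C_1-C_2\|_F^2\big).
\]
\end{enumerate}

For (F1), suppose an event has joint $Q$-probability $\varepsilon_n\to0$ and joint $P$-probability at least $c>0$. By Markov's inequality, some $z_n$ gives it conditional $Q$-probability at most $\sqrt{\varepsilon_n}$ and conditional $P$-probability at least $c/2$, a contradiction. Fact (F2) follows from (F1) and the inequality $P(B)\log(1/Q(B))\leqslant\KL(P\|Q)+\log2$. Fact (F3) follows from the formula for Gaussian relative entropy.

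\subsection{Statistical impossibility}\label{sec:neg}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
By continuity we may take $0<\alpha<1$. Put $k=\lfloor\alpha n\rfloor$ and let $x$ be uniform. In a regular model, let $P$ be an orthogonal projection of rank $k$ computed from $D$ and independent randomness. Given $D$ and $P$, the variable $|PZ|^2$ has mean $|Pm|^2+\Tr PC$ and variance $O(n)$. By (R2),
\begin{equation}\label{eq:proj}
|Px|^2=|Pm|^2+\Tr PC+o_P(n).
\end{equation}
The trace is at least the sum of the $k$ smallest eigenvalues of $C$. Hence in $\sE$ every such $P$ satisfies $|Px|^2\geqslant nL_\sE(\alpha)-o_P(n)$.

In $\sF$, take the span of the $k+1$ lowest eigenvectors of $C$, and project onto a $k$-dimensional subspace of it orthogonal to $m$. By \eqref{eq:proj}, $|Px|^2=nL_\sF(\alpha)+o_P(n)$. If a reduction existed, (F1) would give the same value in $\sE$. This is impossible when $L_\sE(\alpha)>L_\sF(\alpha)$.
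\end{proof}

\subsection{Algorithmic possibility}

\subsubsection{First step -- a mixture of Gaussians}

\begin{lemma}\label{lem:mix}
Let $R$ be a random symmetric $n\times n$ matrix with spectrum in $[1/K,K]$. Suppose that
\begin{equation}\label{eq:subg}
\log\E\exp\langle T,R-\E R\rangle\leqslant K\|T\|_F^2/n\qquad\text{for all symmetric }T.
\end{equation}
Let $Y\sim N(0,R)$ given $R$. Then the law of $Y$ has relative entropy $O_K(1)$ with respect to $N(0,\E R)$.
\end{lemma}

\begin{proof}
After a linear change of variables and a change of $K$, we may assume $\E R=I$. Put $t=1-1/(2K)$ and $R_0=(R-(1-t)I)/t$. Then $\E R_0=I$, and $R_0$ satisfies the hypotheses with a constant $K_0$ depending only on $K$. Let $X\sim N(0,R_0)$ given $R_0$, and let $G\sim N(0,I)$ be independent. We may take $Y=\sqrt t\,X+\sqrt{1-t}\,G$.

Put $\Gamma(X)=\E[R_0\mid X]$. Let $H(X)$ be the relative entropy of the law of $R_0$ given $X$ with respect to the law of $R_0$. The variational formula for relative entropy gives
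\[
\langle T,\Gamma(X)-I\rangle\leqslant H(X)+K_0\|T\|_F^2/n\qquad\text{for all }T.
\]
Optimizing over $T$ gives $\|\Gamma(X)-I\|_F^2\leqslant4K_0H(X)/n$. Now $\E H(X)$ is the mutual information of $R_0$ and $X$, which is at most $\E\KL(N(0,R_0)\|N(0,I))=O_K(n)$. Therefore
\begin{equation}\label{eq:stein}
\E\|\Gamma(X)-I\|_F^2=O_K(1).
\end{equation}

We finish with the Stein kernel argument of \cite{LNP}. For a smooth test function $f$, integrate by parts first in $X$ given $R_0$, and then in $G$:
\[
\E[Xf(Y)]=\sqrt t\,\E[\Gamma(X)\nabla f(Y)]=\sqrt{\tfrac t{1-t}}\,\E[\Gamma(X)Gf(Y)].
\]
If $p$ is the density of $Y$ with respect to $N(0,I)$, it follows that
\[
\nabla\log p(Y)=Y-\frac{\E[G\mid Y]}{\sqrt{1-t}}=\E\Big[\sqrt t\,X-\frac{tG}{\sqrt{1-t}}\,\Big|\,Y\Big]=\frac t{\sqrt{1-t}}\,\E[(\Gamma(X)-I)G\mid Y].
\]
By the Gaussian logarithmic Sobolev inequality, the relative entropy is at most
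\[
\tfrac12\E|\nabla\log p(Y)|^2\leqslant K\,\E\|\Gamma(X)-I\|_F^2 ,
\]
and \eqref{eq:stein} completes the proof.
\end{proof}

\subsubsection{Second step -- a random rotation with prescribed mean}

\begin{lemma}\label{lem:tilt}
For all $K,v_0>0$ there is $w>0$ with the following property. Let $M_0$ be a symmetric $p\times p$ matrix, $p\geqslant3$, with $\|M_0\|\leqslant K$, whose eigenvalues have empirical variance $v\geqslant v_0$. Let $\Delta$ be symmetric and traceless with $\|\Delta\|\leqslant w$. Let $U$ be Haar distributed on $SO(p)$, and put $M=UM_0U^\top$. Then there is a symmetric $B$ with $\|B\|\leqslant1$ such that
\[
R_B=e^{[B,M]}Me^{-[B,M]}\qquad\text{satisfies}\qquad\E R_B=\frac{\Tr M_0}p\,I+\Delta .
\]
For every symmetric $B$ with $\|B\|\leqslant1$, the matrix $R_B$ has the spectrum of $M_0$, and
\[
\log\E\exp\langle T,R_B-\E R_B\rangle=O_K(\|T\|_F^2/p).
\]
\end{lemma}

\begin{proof}
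Subtracting a multiple of $I$, we may assume that $\Tr M_0=0$ and $\|M_0\|\leqslant2K$. The commutator $[B,M]=BM-MB$ is antisymmetric, so $R_B$ is an orthogonal conjugate of $M_0$. Hence $\phi(B)=\E R_B$ maps the space of traceless symmetric matrices to itself. We have $\phi(0)=0$ and
\[
\phi'(0)B=\E[[B,M],M]=2vB-2\,\E[MBM].
\]
The map $B\mapsto\E[MBM]$ is self-adjoint, commutes with rotations, and sends $I$ to $vI$. The traceless symmetric matrices form an irreducible representation of $SO(p)$, so the map acts on them as a scalar. Its trace on all symmetric matrices is $\frac12((\Tr M_0)^2+\Tr M_0^2)=pv/2$. The scalar is therefore $v(p-2)/((p+2)(p-1))\leqslant v/2$. Thus $\phi'(0)$ is multiplication by a number $\ell\geqslant v$.

From the exponential series, the second derivative of $\phi$ is bounded in operator norm on $\{\|B\|\leqslant1\}$ by a constant $K'$ depending only on $K$. Put $\varrho=\min(1,v_0/(2K'))$ and $w=\varrho v_0/2$. Then
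\begin{equation}\label{eq:iter}
B\mapsto B+(\Delta-\phi(B))/\ell
\end{equation}
maps the operator norm ball of radius $\varrho$ to itself and is a $\frac12$-contraction there. Its fixed point is the required $B$.

The exponential is $1$-Lipschitz in Frobenius norm on antisymmetric matrices. So $U\mapsto R_B$ is $O_K(1)$-Lipschitz in that norm. Haar measure on $SO(p)$ satisfies a logarithmic Sobolev inequality with constant $O(1/p)$ \cite[Chapter 5]{Mec}, which gives $\log\E e^{f-\E f}=O(\mathrm{Lip}(f)^2/p)$. This proves the last claim.
\end{proof}

The construction is efficient. For $p\leqslant n$, iterate \eqref{eq:iter} $O(\log n)$ times, and estimate $\phi$ each time by an average of polynomially many samples. W.h.p.\ this gives $B$ for which the mean is correct up to $1/n$ in operator norm.

\subsubsection{Third step -- dividing the spectrum}

Let $D$ and $D'$ be independent observations from $\sE$ and $\sF$ with uniform signals $x$ and $x'$. Write $(m,C,\nu)$ and $(m',C',\nu')$ for the objects in Definition \ref{def:reg}. Let $c_1\leqslant\dots\leqslant c_n$ and $c'_1\leqslant\dots\leqslant c'_n$ be the eigenvalues of $C$ and $C'$. We work in an eigenbasis of $C'$.

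We first define $C''=\diag(c''_i)\preceq C'$ with $\Tr C''=\Tr C$. If both models are centered, rescale $C$ and $C'$ to have trace $n$, and put $C''=C'$. The rescaling factors are $1+O_P(n^{-1/2})$, so (R2) is preserved by (F2) and (F3). Otherwise $L_\sE(1)<L_\sF(1)$, and we put $c''_i=\min(c'_i,b_n)$, with $b_n$ chosen to match the traces. Then $b_n$ converges in probability to a constant $b$ below the upper edge of $\nu'$. Let $\nu''$ be the limiting spectral distribution of $C''$, and let $L''$ be its integrated quantile function.

\begin{lemma}\label{lem:split}
Assume the hypotheses of Theorem \ref{thm:pos}, and that $\nu$ is not a point mass. There is $\varepsilon>0$ such that for every $w>0$ there are constants $J,\eta>0$ with the following property. W.h.p.\ one can find, in polynomial time, partitions $(I_j)_{j\leqslant J}$ and $(I'_j)_{j\leqslant J}$ of $[n]$ with $|I_j|=|I'_j|\geqslant\eta n$ such that
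\begin{enumerate}
\item[(i)] $c''_i$ varies by at most $w$ on each $I'_j$;
\item[(ii)] $\sum_{i\in I_j}c_i=\sum_{i\in I'_j}c''_i+O(1)$;
\item[(iii)] the empirical variance of $(c_i)_{i\in I_j}$ is at least $\varepsilon^2/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that for some $\varepsilon>0$
\begin{equation}\label{eq:gap}
L''(\alpha)-L_\sE(\alpha)\geqslant2\varepsilon\min(\alpha,1-\alpha).
\end{equation}
In the centered case this is \eqref{eq:strict}. Otherwise let $\alpha_0=\nu'((-\infty,b))<1$. On $[0,\alpha_0]$ we have $L''=L_\sF$. On $[\alpha_0,1]$ the function $L''$ is affine, so $L''-L_\sE$ is concave there, and it vanishes at $1$. If $\alpha_0>0$, it is positive at $\alpha_0$. If $\alpha_0=0$, it is positive on $(0,1)$ because $\nu$ is not a point mass. Either way \eqref{eq:gap} follows.

By \eqref{eq:gap}, both edges of $\nu$ lie at least $2\varepsilon$ outside those of $\nu''$. So for a small constant $\alpha_1$, w.h.p.\ $c''_i-c_i\geqslant\varepsilon$ for $i\leqslant\alpha_1n$, and $c_i-c''_i\geqslant\varepsilon$ for $i\geqslant(1-\alpha_1)n$. In the middle range, the normalized partial sums converge uniformly. Since the traces agree, w.h.p.
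\begin{equation}\label{eq:partial}
\sum_{i\leqslant k}(c''_i-c_i)\geqslant\varepsilon\min(k,n-k)\qquad\text{for all }k.
\end{equation}

Take a maximal $(w/4)$-separated subset of the support of $\nu''$. Let $I'_j$ consist of the indices $i$ for which the $j$th point of this set is nearest to $c''_i$. By (R1), w.h.p.\ these sets have linear size and satisfy (i).

Divide each $I'_j$ into two halves whose sizes differ by at most one. Define $d\in\R^n$ by replacing $c''$ by its average on each $I'_j$, adding $\varepsilon$ on the smaller half, and subtracting on the other half the constant that restores the sum. The perturbation has sum zero and entries bounded by $\varepsilon$. So any $k$ entries of $d$ sum to at least
\[
\sum_{i\leqslant k}c''_i-\varepsilon\min(k,n-k)\geqslant\sum_{i\leqslant k}c_i ,
\]
by \eqref{eq:partial}. Thus $c$ majorizes $d$, and $d$ is the image of $c$ under a doubly stochastic matrix \cite{MOA}.

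Consequently the $c_i$ can be assigned fractionally to the $2J$ halves so that each half receives its size and its sum under $d$. This is a linear program in nonnegative variables with $n+4J$ equations. A basic feasible solution has at most $n+4J$ nonzero variables, so it splits at most $4J$ of the $c_i$. Reassign these to make all sizes exact, which changes each sum by $O(1)$. Let $I_j$ be the set assigned to the two halves of $I'_j$. Then (ii) holds. The two halves have means that differ by $2\varepsilon-o(1)$, which gives (iii).
\end{proof}

\subsubsection{The reduction and the proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
Given $D$, sample $D'$. We construct an orthogonal matrix $O$, and put $O=I$ on the event of vanishing probability that the construction fails.

Suppose first that $\nu$ is not a point mass. Take $\varepsilon$ from Lemma \ref{lem:split}, then $w$ from Lemma \ref{lem:tilt} with $v_0=\varepsilon^2/2$, and then the partitions. On block $I'_j$, apply Lemma \ref{lem:tilt} with $M_0=\diag(c_i)_{i\in I_j}$ and with $\Delta$ the traceless part of $\diag(c''_i)_{i\in I'_j}$. Use independent Haar matrices, and let $R$ be the direct sum of the results. If $\nu$ is a point mass, \eqref{eq:strict} places it strictly below the support of $\nu'$. Then $C''$ is w.h.p.\ a multiple of $I$, and we let $R$ be a Haar conjugate of $C$.

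In both cases $R=O_1CO_1^\top$ for a known orthogonal $O_1$. Given $D$, $D'$ and the computed matrices $B$, it satisfies \eqref{eq:subg} with a fixed constant, and $\|\E R-C''\|=O(1/n)$.

Independently draw $\tilde m\sim N(m',C'-C'')$. In the centered case $\tilde m=0$, and we put $O=O_1$. Otherwise (R1) gives
\[
|\tilde m|^2=|m'|^2+\Tr C'-\Tr C+O_P(\sqrt n)=|m|^2+O_P(\sqrt n),\qquad |m|^2/n\to1-L_\sE(1)>0 .
\]
Hence $|\tilde m|-|m|=O_P(1)$. Let $O_2$ be the hyperplane reflection that takes the direction of $O_1m$ to that of $\tilde m$, and put $O=O_2O_1$. Since $O_2-I$ has rank one, in all cases
\begin{equation}\label{eq:close}
|Om-\tilde m|=O_P(1),\qquad\|OCO^\top-R\|_F=O(1).
\end{equation}

Let $Z\sim N(m,C)$, $\tilde Z\sim N(\tilde m,R)$ and $Z'\sim N(m',C')$, conditionally on everything constructed so far. We claim that
\[
(D',O\,rx)\ctg(D',OZ)\ctg(D',\tilde Z)\ctg(D',Z')\ctg(D',rx').
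\]
The first and last relations are (R2) for $\sE$ and $\sF$. The second follows from \eqref{eq:close}, (F2) and (F3). For the third, condition only on $D$, $D'$ and the matrices $B$. By Lemma \ref{lem:mix} and the independence of $\tilde m$ and $R$, the law of $\tilde Z$ has bounded relative entropy with respect to $N(m',C'-C''+\E R)$. By (F3), the latter has vanishing relative entropy with respect to $N(m',C')$. Two applications of (F2) prove the claim. Normalizing the vectors gives
\begin{equation}\label{eq:chain}
(D',Ox)\ctg(D',x').
\end{equation}

Put $\Psi(D)=O^\top\cdot D'$. The reduction is $\Phi(D)=V^\top\cdot\Psi(V\cdot D)$, where $V$ is an independent Haar orthogonal matrix. Every step takes polynomial time.

Fix $x_n\in S_n$ and events $B_n$ with $\sF_{x_n}(B_n)\to0$. Define $f(D',z)=\p[U\cdot D'\in B_n]$, where $U$ is uniform among orthogonal matrices with $Uz=x_n$. The function $f$ is invariant under a joint rotation of its arguments, and $\E f(D',x')=\sF_{x_n}(B_n)$. The vector $Vx_n$ is uniform on $S_n$, and given $Vx_n=z$ the matrix $V^\top$ is distributed as $U$. Therefore
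\[
\p_{D\sim\sE_{x_n}}[\Phi(D)\in B_n]=\E f(\Psi(D),x)=\E f(D',Ox),
\]
where $x$ is uniform on the right. This tends to zero by \eqref{eq:chain}.
\end{proof}

\section{Gaussian weighted graphs and spiked covariance}\label{sec:models}

\subsection{The posterior profiles}

We use the following standard facts. The eigenvalues of $A$ follow the semicircle law. All but the largest lie in $[-2-o_P(1),2+o_P(1)]$. The largest tends to $2$ if $\lambda\leqslant1$ and to $\lambda+1/\lambda$ if $\lambda>1$ \cite{BN}. In the subcritical Wishart model, the sample eigenvalues follow the law of $1+\kappa^2+\kappa t$ with $t\sim\omega_\kappa$, and there are no outliers \cite{BS}.

\subsubsection{A deterministic condition}

\begin{lemma}\label{lem:sphere}
Let $C$ have spectrum in $[1/K,K]$, let $|m|^2+\Tr C=n$, and let $Z\sim N(m,C)$. Let $x$ have the law of $Z$ given $|Z|^2=n$, and let $nr^2\sim\chi^2_n$ be independent. Along any such sequence $(m,C)$, the laws of $rx$ and $Z$ are mutually contiguous.
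\end{lemma}

\begin{proof}
Let $f$ be the density of $|Z|^2$. The characteristic function of $(|Z|^2-n)/\sqrt n$ at $u$ has modulus at most $(1+4u^2/(K^2n))^{-n/4}$. By Fourier inversion, $\sup f=O(n^{-1/2})$, and this bound holds for any mean vector. For fixed $u$, the logarithm of the characteristic function is $-u^2v_n/2+o(1)$, where $v_n=(2\Tr C^2+4m^\top Cm)/n\asymp1$. Dominated convergence gives $f(n)\asymp n^{-1/2}$.

Let $\varphi$ be the density of $Z$. Write points of $\R^n$ as $rx$, with $x\in S_n$ and $r=1+t/\sqrt n$. With respect to surface measure in $x$ and Lebesgue measure in $t$, the law of $Z$ has density $\varphi(rx)r^{n-1}$. The integral of $\varphi$ over $S_n$ is $2\sqrt nf(n)\asymp1$. So the other law has density $\varphi(x)e^{O(1+t^2)}$ for $|t|\leqslant\sqrt n/2$. In this range, the logarithm of the ratio of the two densities is
\[
-t\,q(x)+O(1+t^2),\qquad\text{where }q(z)=\frac{z^\top C^{-1}(z-m)-n}{\sqrt n}.
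\]
It suffices to show that $t$ and $q(x)$ are tight under both laws. This is clear for $t$.

With $Z=m+C^{1/2}G$ we have $\sqrt n\,q(Z)=|G|^2-n+\langle C^{-1/2}m,G\rangle$, so $\E e^{\pm q(Z)}=O(1)$. Since $q(x)=q(rx)+O(|t|)$, tightness holds under the law of $Z$. Tilting that law by $e^{\pm q}$ gives a Gaussian with covariance $(1+o(1))C$. Let $f_\pm$ be the density of its squared norm. Under the conditioned law,
\[
\E e^{\pm q(x)}=\E e^{\pm q(Z)}\,f_\pm(n)/f(n)=O(1).\qedhere
\]
\end{proof}

\subsubsection{The supercritical posterior}

Let $a=0$ and $\lambda>1$. Let $t_1>t_2\geqslant\dots\geqslant t_n$ be the eigenvalues of $A$. Write $x=(x_1,x_\perp)$ in an eigenbasis, with $x_1=\langle v,x\rangle>0$. Put $c_j=1/(\lambda(t_1-t_j))$ for $j\geqslant2$, and $\rho=(n-\sum_jc_j)^{1/2}$. By the semicircle law,
\[
\frac1n\sum_jc_j\to\frac1{\lambda^2},\qquad\frac1n\sum_jc_j^2\to\frac1{\lambda^2(\lambda^2-1)}.
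\]

\begin{lemma}\label{lem:super}
The posterior of $x_\perp$ is within $o_P(1)$ of $N(0,\diag(c_j))$ in total variation. Consequently
\begin{equation}\label{eq:x1}
x_1-\rho=-\frac{|x_\perp|^2-\sum_jc_j}{2\rho}+o_P(1)\ \Rightarrow\ N\Big(0,\frac1{2(\lambda^2-1)^2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
On the hemisphere $x_1>0$, the likelihood is proportional to $\exp(-\sum_jx_j^2/(2c_j))$. In the coordinates $x_\perp$, surface measure has density $(1-|x_\perp|^2/n)^{-1/2}\mathbf 1_{|x_\perp|^2<n}$. So the posterior is the stated Gaussian reweighted by this function.

Under the Gaussian, the weight converges in probability to a positive constant. Fix $u_0\in(\lambda^{-2},1)$. The weight is bounded when $|x_\perp|^2\leqslant u_0n$. The density of $|x_\perp|^2$ on $[u_0n,n]$ is exponentially small, as one sees by tilting by $e^{\epsilon|x_\perp|^2}$ for small $\epsilon$ and using the density bound in Lemma \ref{lem:sphere}. The singularity at $n$ is integrable, so the weight converges in $L^1$. This proves the first claim. The second follows by expanding $x_1=(n-|x_\perp|^2)^{1/2}$ and applying the central limit theorem.
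\end{proof}

\subsubsection{A high probability event and the proof}

\begin{proof}[Proof of Lemma \ref{lem:profiles}]
The likelihood is proportional to $\exp(\frac12x^\top Mx+\langle h,x\rangle)$ on $S_n$. For $\Wig(\lambda,a)$ we have $M=\lambda A$ and $h=\sqrt a\,y$. For the Wishart model with sample matrix $Y$ we have $M=\beta YY^\top/((1+\beta)n)$ and $h=0$.

For $\zeta>\lambda_{\max}(M)$, put $C=(\zeta I-M)^{-1}$ and $m=Ch$. The posterior is then $N(m,C)$ conditioned on $S_n$. The function $F_n(\zeta)=(|m|^2+\Tr C)/n$ decreases from $\infty$ to $0$, and we choose $\zeta_n$ with $F_n(\zeta_n)=1$. Suppose that $\zeta_n$ converges in probability to a limit strictly above that of $\lambda_{\max}(M)$. Then (R2) follows from Lemma \ref{lem:sphere} and (F1). We verify this in the first two cases below.

\emph{The model $\Wig(\lambda,a)$ with $a>0$ or $\lambda<1$.} Write $\zeta=1/u+\lambda^2u$ with $0<u<\min(\lambda^{-1},\lambda^{-2})$. Such a $\zeta$ is strictly above the limit of $\lambda_{\max}(M)$. For $G=(\zeta I-\lambda W)^{-1}$, the semicircle law and rotation invariance give
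\[
\tfrac1n\Tr G,\ \tfrac1nx^\top Gx\to u,\qquad\tfrac1n\Tr G^2,\ \tfrac1nx^\top G^2x\to\frac{u^2}{1-\lambda^2u^2}.
\]
The Sherman--Morrison formula gives $Cx=Gx/(1-\lambda^2x^\top Gx/n)$. Hence
\[
F_n(\zeta)\to u+\frac{au^2}{1-\lambda^2u^2}\Big(1+\frac a{(1-\lambda^2u)^2}\Big).
\]
The limit is strictly increasing in $u$, and it equals $1$ when $au=(1-u)(1-\lambda^2u)$. The smallest root of this equation is $u=1/(1+s_-)$. It lies in the allowed range and corresponds to $\zeta=1+a+\lambda^2$. So $\zeta_n\to1+a+\lambda^2$, and the profile, its mean and its lower edge are as stated. If $\lambda>1$, then $C$ has one bounded outlying eigenvalue. We replace it by the next eigenvalue, which gives (R1) and preserves (R2) by (F2) and (F3).

\emph{The Wishart model.} At $\zeta=1+\beta/\gamma$, a sample eigenvalue $1+\kappa^2+\kappa t$ gives the limiting eigenvalue $(1+\theta^2-\theta t)/(1+\theta\kappa)$ of $\zeta I-M$. This is bounded away from zero. It remains to check that $\nu_{\theta,\kappa}$ has mean $1$, for then $\zeta_n\to1+\beta/\gamma$.

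We have $(1+\theta^2-\theta t)^{-1}=\sum_k\theta^kU_k(t/2)$, and the Chebyshev polynomials $U_k(t/2)$ are orthonormal for $\omega_0$. For $|\kappa|<1$ the mean is therefore $(1+\theta\kappa)\sum_k(-\theta\kappa)^k=1$. The case $\kappa=1$ follows by continuity. For $\kappa>1$, the continuous part of $\omega_\kappa$ is $\kappa^{-2}\omega_{1/\kappa}$, so the mean is
\[
\frac{\kappa^{-2}(1+\theta\kappa)}{1+\theta/\kappa}+\frac{1-\kappa^{-2}}{1+\theta/\kappa}=1 .
\]

\emph{The model $\Wig(\lambda,0)$ with $\lambda>1$.} In the notation of Lemma \ref{lem:super}, take $C=\diag(c_2,c_2,c_3,\dots,c_n)$ and $m=m_1v$, where $m_1=(n-\Tr C)^{1/2}$. Then (R1) holds with the stated profile. On the hemisphere $x_1>0$, the law $N(m,C)$ conditioned on $S_n$ is the posterior reweighted by $\exp(-(x_1-m_1)^2/(2c_2))$. This weight is at most one, and by \eqref{eq:x1} its logarithm is tight under the posterior. On the opposite hemisphere the weight is exponentially small. So the two laws are mutually contiguous, and Lemma \ref{lem:sphere} gives (R2).

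Property (R3) is clear in all cases.
\end{proof}

\subsection{Two signal-to-noise ratios}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Call the source $\sE$ and the target $\sF$. By Lemma \ref{lem:profiles}, each curve $L$ has slope $1/(1+s_+)$ at $0$ and value $1/(1+s_-)$ at $1$. So impossibility follows from Theorem \ref{thm:neg}.

The reciprocals of $Q_\sE$ and $Q_\sF$ are affine functions of the same semicircle quantile. Hence $Q_\sF-Q_\sE$ changes sign at most once. If both ratios are larger for $\sE$, this difference is positive at $0$ and has positive integral. Then $L_\sF(\alpha)-L_\sE(\alpha)\geqslant\delta\alpha$ for some $\delta>0$, and Theorem \ref{thm:pos} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:blocks}]
After subtracting a constant and dividing by $\tau\sqrt n$, the two weight matrices are the off-diagonal parts of
\[
\frac\lambda n\sigma\sigma^\top+W\qquad\text{and}\qquad\frac{\lambda'}{2n}(\mathbf 1+\sigma)(\mathbf 1+\sigma)^\top+W.
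\]
Filling the diagonal with independent $N(0,2/n)$ variables gives these matrices up to bounded relative entropy.

Let $\Pi$ project onto $\mathbf 1^\perp$. A matrix $A$ is equivalent to the three pieces $\Pi A\Pi$, $\Pi A\mathbf 1$ and $\mathbf 1^\top A\mathbf 1$. In both models these are independent, and the law of the last does not depend on $\sigma$. In the first model the other two are $\frac\lambda n\sigma\sigma^\top+\Pi W\Pi$ and $N(0,\Pi)$. In the second they are $\frac{\lambda'}{2n}\sigma\sigma^\top+\Pi W\Pi$ and $N(\frac{\lambda'}2\sigma,\Pi)$. So the two models are $\Wig(\lambda,0)$ and $\Wig(\lambda'/2,\lambda'^2/4)$ on $\mathbf 1^\perp$, with the same signal. Renormalizing to dimension $n-1$ changes the parameters by $O(1/n)$, and the laws by $o(1)$ in total variation.

The ratios of the second model are
\[
s'_-=\tfrac12\Big(\tfrac12\lambda'^2-1+\sqrt{1+\tfrac14\lambda'^4}\Big),\qquad s'_+=\tfrac12\lambda'^2+\lambda'.
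\]
The first condition of the corollary says that $\lambda^2-1>s'_-$. It implies $\lambda'<\sqrt2\lambda$, and hence $s_+>s'_+$. The second condition says that $s'_+>s_+$. It implies $\lambda'>\sqrt2\lambda$, and hence $s'_->(\lambda^2-1)_+$. Theorem \ref{thm:two} gives both reductions, and their sharpness for real $\sigma$.
\end{proof}

\subsection{Reductions in total variation}

\subsubsection{First step -- simulating a noisy direction}

Let $\Dir(t)$ observe a unit vector $u$ with density proportional to $e^{t\langle u,x\rangle}$. The overlap $z=\langle u,x\rangle$ has density proportional to $e^{tz}(1-z^2/n)^{(n-3)/2}$. Let $\rho_t$ be its mode. If $t^2/n\to s(1+s)$, Laplace's method gives $\rho_t^2/n\to s/(1+s)$ and
\begin{equation}\label{eq:dir}
\langle u,x\rangle-\rho_t\to N(0,V(s))\ \text{ in total variation},\qquad V(s)=\frac1{(1+s)(1+2s)}.
\end{equation}
Observing $\Seq(s)$ amounts to drawing $t=\sqrt s\,|y|$, whose law does not depend on $x$, and then observing $\Dir(t)$. Here $t^2/n\to s(1+s)$ in probability.

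\begin{lemma}\label{lem:retarget}
Suppose that from the source we can compute, equivariantly, a unit vector $v$, a projection $P$ of rank $p\to\infty$ with $Pv=0$, and a number $\rho>0$. Suppose that
\[
\langle v,x\rangle-\rho\Rightarrow N(0,V_1),\qquad\rho^2/n\to q,\qquad|Px|^2/p\to V_2>0,
\]
the last two in probability. Let $s>0$ and $\vartheta^2=s/((1+s)q)$. If $\vartheta^2<1$ and
\begin{equation}\label{eq:var}
\vartheta^2V_1+(1-\vartheta^2)V_2\leqslant V(s),
\end{equation}
then we can simulate $\Dir(t)$ with total variation error $o(1)$ whenever $t^2/n\to s(1+s)$.
\end{lemma}

\begin{proof}
Let $G$ be a centered Gaussian whose variance is the difference of the two sides of \eqref{eq:var}. Let $\xi$ be a uniform unit vector in the range of $P$. Put $\vartheta_n=(\rho_t+G)/\rho$, which tends to $\vartheta$, and $u=\vartheta_nv+\sqrt{1-\vartheta_n^2}\,\xi$. Then
\[
\langle u,x\rangle-\rho_t=G+\vartheta_n(\langle v,x\rangle-\rho)+\sqrt{1-\vartheta_n^2}\,\langle\xi,x\rangle .
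\]
Given everything except $\xi$, the last term is within $o_P(1)$ of $N(0,(1-\vartheta^2)V_2)$ in total variation. The sum of the other terms converges weakly to a Gaussian. Convolution with a fixed nondegenerate Gaussian turns weak convergence into convergence in total variation. So $u$ satisfies \eqref{eq:dir}. Its law is invariant under rotations that fix $x$, and is therefore determined by the law of the overlap.
\end{proof}

\subsubsection{Second step -- the two thresholds}

\begin{proof}[Proof of Theorem \ref{thm:tv}(a)]
Impossibility follows from Theorem \ref{thm:two}. Now let $s>s_+$, and choose $c>2\lambda$ with $s'=a+\lambda^2+c<s$. Put $\Sigma=\lambda A+cI$, which is positive definite w.h.p. When it is not, replace $c$ by $1+\lambda\|A\|$.

Add to the target an observation $z\sim N(\Sigma x,\Sigma)$. Its likelihood is proportional to $\exp(\langle z,x\rangle-\frac12x^\top\Sigma x)$, and on $S_n$ this cancels the quadratic term contributed by $A$. So the likelihood of $(A,y,z)$ is proportional to $e^{\langle h,x\rangle}$, where w.h.p.
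\[
h=\sqrt a\,y+z=s'x+\lambda Wx+\sqrt a\,g+\Sigma^{1/2}g'
\]
with $g'$ an independent standard Gaussian vector. Hence $|h|^2/n\to s'(1+s')$ in probability.

The orbit of $(A,y,z)$ under rotations has a law that does not depend on $x$. Given a representative $(A_0,y_0,z_0)$ of the orbit, with vector $h_0$, the observation is $U\cdot(A_0,y_0,z_0)$, where $U$ has density proportional to $e^{\langle Uh_0,x\rangle}$ with respect to Haar measure. So it suffices to sample $(A_0,y_0,z_0)$ with a dummy signal, to simulate $u$ from $\Dir(|h_0|)$, and to take $U$ uniform subject to $Uh_0=|h_0|u$.

To simulate $u$, let $\tilde y$ be the source observation. Apply Lemma \ref{lem:retarget} with target strength $s'$, $v=\tilde y/|\tilde y|$ and $P=I-vv^\top$. By \eqref{eq:dir}, $q=s/(1+s)$, $V_1=V(s)$ and $V_2=1/(1+s)$. After multiplication by $1+s'$, condition \eqref{eq:var} reads
\[
\frac1{1+2s}+\frac{s-s'}{(1+2s)(1+s)}\leqslant\frac1{1+2s}+\frac{2(s-s')}{(1+2s)(1+2s')},
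\]
which holds because $s'<s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tv}(b)]
Put $q=1-\lambda^{-2}$, $V_1=1/(2(\lambda^2-1)^2)$, $\vartheta^2=s/((1+s)q)$ and
\[
V_*=\vartheta^2V_1+(1-\vartheta^2)(1+\lambda)^{-2}.
\]
The two sides of \eqref{eq:s0} are $(1+s)V_*$ and $(1+s)V(s)$. The right side minus the left side is convex in $s$, positive at $0$ and negative at $\lambda^2-1$. So $s_0$ is well defined. Moreover, $V_*<V(s)$ for $s<s_0$, and $V_*>V(s)$ for $s_0<s\leqslant\lambda^2-1$.

Suppose that a reduction in total variation outputs $y$, for some $s>0$. Let $x$ be uniform, $u=y/|y|$ and $t=\sqrt s\,|y|$. By \eqref{eq:dir},
\begin{equation}\label{eq:target}
|\langle u,x\rangle|-\rho_t\Rightarrow N(0,V(s)).
\end{equation}
Given the source data and $y$, the signal follows the posterior of Lemma \ref{lem:super}. Write $u=\vartheta_nv+u_\perp$, so that
\[
\langle u,x\rangle-\vartheta_n\rho=\vartheta_n(x_1-\rho)+\langle u_\perp,x_\perp\rangle .
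\]
Under the Gaussian law of $x_\perp$, conditioning on one linear functional changes $|x_\perp|^2$ by $O_P(1)$. By \eqref{eq:x1}, the two terms on the right are therefore asymptotically independent Gaussians, uniformly in $u$. Since $\min_jc_j\to(1+\lambda)^{-2}$, their total variance is at least $\vartheta_n^2V_1+(1-\vartheta_n^2)(1+\lambda)^{-2}-o_P(1)$.

Comparing with \eqref{eq:target} at scale $\sqrt n$ gives $\vartheta_n^2\to\vartheta^2$. Thus $\vartheta^2\leqslant1$, that is, $s\leqslant\lambda^2-1$. The probability that $|\langle u,x\rangle|$ lies within $1$ of $\rho_t$ is then at most $\p[|N(0,V_*)|\leqslant1]+o(1)$. So \eqref{eq:target} forces $V_*\leqslant V(s)$, and $s\leqslant s_0$.

Conversely, let $0<s<s_0$. Apply Lemma \ref{lem:retarget} with the top eigenvector $v$, the number $\rho$ of Lemma \ref{lem:super}, and the projection $P$ onto the $\lfloor\alpha n\rfloor$ lowest eigenvectors of $A$. Then $V_2=L_{\Wig(\lambda,0)}(\alpha)/\alpha$, which tends to $(1+\lambda)^{-2}$ as $\alpha\to0$. So \eqref{eq:var} holds for small $\alpha$.
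\end{proof}

\subsection{Reductions that preserve the spectral threshold}

\subsubsection{First step -- ordering the critical profiles}

Let $Q_{\theta,\kappa}$ and $L_{\theta,\kappa}$ belong to $\nu_{\theta,\kappa}$, for $\kappa>-1$ and $0<\theta\leqslant1$. Since $1+\theta^2-\theta t\geqslant\theta(2-t)$, we have $Q_{\theta,\kappa}\to Q_{1,\kappa}$ pointwise and in $L^1$ as $\theta\uparrow1$. In particular $\nu_{1,\kappa}$ has mean $1$. For two laws with equal means, the following are equivalent \cite{MOA}: the first has the smaller curve $L$ everywhere; it gives a larger integral to every convex function; it gives a larger integral to every function $c\mapsto(c-c_0)_+$.

\begin{lemma}\label{lem:critical}
We have $L_{1,\kappa}\leqslant L_{1,0}\leqslant L_{1,\kappa'}$ whenever $-1<\kappa<0<\kappa'$.
\end{lemma}

\begin{proof}
We first compare any $-1<\kappa<\kappa'<1$. Put $b=1+\kappa$ and $b'=1+\kappa'$. For $c\sim\nu_{1,\kappa}$, the variable $T=1/c$ has density
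\[
f_\kappa(T)=\frac{\sqrt{bT(4-bT)}}{2\pi(b-\kappa T)},\qquad0<T<4/b .
\]
On $(0,4/b')$, the sign of $f_\kappa-f_{\kappa'}$ is that of
\[
b(4-bT)(b'-\kappa'T)^2-b'(4-b'T)(b-\kappa T)^2 .
\]
This polynomial has degree at most three and is positive at both endpoints, so it changes sign at most twice between them. On $(4/b',4/b)$ the difference $f_\kappa-f_{\kappa'}$ is positive. Thus $\nu_{1,\kappa}-\nu_{1,\kappa'}$ is nonpositive on one interval and nonnegative outside it. It also annihilates affine functions. Subtracting from a convex function its chord over that interval, we see that the function has nonnegative integral. Hence $L_{1,\kappa}\leqslant L_{1,\kappa'}$. The case $\kappa'=1$ follows by continuity.

It remains to compare $0$ with $\kappa'>1$. Put $\psi_\kappa(T)=\int(c-1/T)_+\,d\nu_{1,\kappa}$. We have $\psi_0(0+)=0$ and $\psi_0'(T)=T^{-2}\int_0^Tf_0$. This derivative decreases, because $f_0(T)/T$ does. So $\psi_0$ is concave.

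The law $\nu_{1,\kappa'}$ has an atom at its lower edge $\kappa'/(1+\kappa')$. Its continuous part is $\kappa'^{-2}$ times the dilation of $\nu_{1,1/\kappa'}$ by $\kappa'$. If $1/T$ is at least the lower edge, then
\[
\psi_{\kappa'}(T)=\frac{\psi_{1/\kappa'}(\kappa'T)}{\kappa'}\leqslant\frac{\psi_0(\kappa'T)}{\kappa'}\leqslant\psi_0(T),
\]
by the first part and concavity. Otherwise $\psi_{\kappa'}(T)=1-1/T\leqslant\psi_0(T)$ by Jensen's inequality.
\end{proof}

\subsubsection{Second step -- the proof}

\begin{proof}[Proof of Theorem \ref{thm:bbp}]
We prove (a) and (b) together. Let the target have profile $\nu_{\theta',\kappa'}$ with $\theta'<1$, and let $\kappa$ be the parameter of the source. By Lemma \ref{lem:critical}, $L_{1,\kappa}\leqslant L_{1,\kappa'}$.

The reciprocals of $Q_{1,\kappa'}$ and $Q_{\theta',\kappa'}$ are affine functions of the same quantile of $\omega_{\kappa'}$. So these two functions cross at most once. They have equal integrals, and the first is larger near $1$. Hence the first is strictly smaller at $0$, and $L_{1,\kappa'}<L_{\theta',\kappa'}$ on $(0,1)$.

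Since $Q_{1,\kappa}$ is unbounded, we can choose $\alpha_1>0$ such that
\[
Q_{1,\kappa}(\alpha_1)<Q_{\theta',\kappa'}(0+),\qquad Q_{1,\kappa}(1-\alpha_1)>Q_{\theta',\kappa'}(1),\qquad L_{1,\kappa}<L_{\theta',\kappa'}\ \text{ on }[\alpha_1,1-\alpha_1].
\]
These inequalities persist when $(1,\kappa)$ is replaced by $(\theta,\kappa)$ with $\theta<1$ close to $1$. As both profiles have mean $1$, they imply \eqref{eq:strict}. Both models are centered, so Theorem \ref{thm:pos} applies.

For (c), compose a test for the target with the reduction $\Phi$. On spiked input, the error tends to zero by (F1). Unspiked input is rotation invariant, so $V$ is independent of $V\cdot D$ in the definition of $\Phi$. The output then has the law of $D'$, which is the target model with a uniform signal. That law is contiguous to the unspiked target, both in the Wigner model with $\lambda<1$ and in the Wishart model with $0<\beta<\sqrt\gamma$ \cite{OMH,PWBM}. So the other error also tends to zero.

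For (d), recall from the crossing argument that a subcritical profile has a larger lower edge than the critical profile with the same $\kappa$. The critical lower edge is $(1+\kappa)/4$ for $\kappa\leqslant1$, and $\kappa/(1+\kappa)$ for $\kappa>1$. It is strictly increasing in $\kappa$. Suppose the source has the larger $\kappa$ and the target is close enough to its threshold. Then the source has the larger lower edge, and Theorem \ref{thm:neg} applies with small $\alpha$.
\end{proof}

\subsection{Statistical impossibility for binary labels}

\begin{proof}[Proof of Theorem \ref{thm:bin}]
Let $\sigma$ be uniform on $\{\pm1\}^n$, and put $M=\E[\sigma\sigma^\top\mid A]$. We use the information-percolation bound of Abbe and Boix-Adser\`a \cite{AB}. It states that $\E M_{ij}^2$ is at most the probability that $i$ and $j$ are connected when each edge $\{k,l\}$ is open independently with probability $\E[\E[\sigma_k\sigma_l\mid A_{kl}]^2]$. Here this probability is at most $(\lambda^2+o(1))/n$. Summing over paths gives
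\[
\E\|M\|_F^2\leqslant\frac n{1-\lambda^2}+o(n).
\]

Let $f(t)=(1+\lambda^2-\lambda t)^{-1}$ on $[-2,2]$, extended continuously by constants, and put $C_*=f(A)$. The proof of Lemma \ref{lem:profiles} shows that $\|C_*-C\|\to0$ in probability. The Chebyshev expansion gives $\|C_*\|_F^2/n\to1/(1-\lambda^2)$. By (R2), $x^\top C_*x/n$ has the same limit for a uniform signal $x$. Its law is the same for every signal in $S_n$, and it is bounded. Hence $\E\langle M,C_*\rangle=n/(1-\lambda^2)+o(n)$. Expanding the square gives $\E\|M-C_*\|_F^2=o(n)$.

Thus every projection $P$ of rank $\lfloor\alpha n\rfloor$ computed from $A$ satisfies
\[
\E|P\sigma|^2=\E\langle P,M\rangle\geqslant\E\langle P,C_*\rangle-o(n)\geqslant nL_\sE(\alpha)-o(n).
\]
Conjugating the procedure for $\sF$ in Section \ref{sec:neg} by a Haar rotation makes it achieve $|Px|^2=nL_\sF(\alpha)+o_P(n)$ for every signal $x$. A reduction valid for binary labels would then give $\E|P\sigma|^2=nL_\sF(\alpha)+o(n)$. Therefore $L_\sE(\alpha)\leqslant L_\sF(\alpha)$.
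\end{proof}

\end{document}
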